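\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{algo}{Algorithm}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\title{A short proof of the strong convergence of inertial extragradient algorithms for variational inequalities and fixed point problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tan, Liu and Qin proposed two inertial extragradient algorithms for finding a solution of a monotone variational inequality that is also a fixed point of a demicontractive mapping. We give one short, self-contained proof of strong convergence for both. It rests on a single inequality for the distance to the solution, and it needs neither a preliminary bound on the iterates nor a lemma on real sequences. The original proof tacitly assumes that the relaxation parameters stay away from their upper endpoint, and we show that the theorem is false if nothing of this kind is assumed. Our proof needs only a weaker condition, whose order is sharp. Under the original hypotheses alone, it gives a necessary and sufficient condition for convergence.

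\medskip
\noindent\textbf{Keywords} Variational inequality $\cdot$ Demicontractive mapping $\cdot$ Extragradient method $\cdot$ Inertial method $\cdot$ Hybrid steepest descent method
\end{abstract}

\section{Introduction}\label{sec1}

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $A,T:H\to H$. We write $\Omega$ for the set of points $w\in C$ that satisfy the variational inequality
\begin{equation}\label{VIP}
\langle Aw,v-w\rangle\ge 0,\quad\forall v\in C, \tag{VIP}
\end{equation}
and $\Gamma$ for the set of fixed points of $T$. The problem considered here is to
\begin{equation}\label{VIPFPP}
\text{find a point of }\Omega\cap\Gamma. \tag{VIPFPP}
\end{equation}

For monotone and Lipschitz continuous $A$, the extragradient method of Korpelevich \cite{Kor} solves \eqref{VIP} with two projections onto $C$ per step. Tseng \cite{Tseng} replaced the second projection by an explicit correction, and Censor, Gibali and Reich \cite{CGR} replaced it by a projection onto a half-space. Convergence in norm requires a further ingredient. For \eqref{VIPFPP}, Kraikaew and Saejung \cite{KS} used a Halpern step, Thong and Hieu \cite{TH} a viscosity step, and Maing\'e \cite{M1} and Tong and Tian \cite{TT} the hybrid steepest descent step of Yamada \cite{Yam}.

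Tan, Liu and Qin \cite{TLQ} combined Yamada's step with inertia and an adaptive step size. Their main results, Theorems 3.1 and 3.2 of \cite{TLQ}, assert that the two resulting algorithms converge in norm. The proof follows the standard pattern. It first bounds the iterates, then derives two recursions for the squared error, and finally applies a lemma on real sequences due to Saejung and Yotkaew \cite{SY}, which builds on lemmas of Maing\'e \cite{M2} and Xu \cite{Xu}. The extragradient estimates and the identification of weak limits are quoted from other papers.

More general treatments also rely on auxiliary results of this kind. Aoyama and Kohsaka \cite{AK} treat viscosity iterations for sequences of quasi-nonexpansive mappings. Gibali, Reich and Zalas \cite[Theorem 2.17]{GRZ} treat the hybrid steepest descent method under a regularity condition on the distance to the constraint set. Recently, Barros, Guigues, Behling and Santos \cite[Section 3.1]{BGBS} treated Halpern iterations in $\mathbb R^n$ by means of another lemma on real sequences.

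The purpose of this paper is to show that the preliminary bound, the two recursions and the sequence lemma can all be dropped. We look only at the steps at which the distance to the solution is not small and fails to decrease by a prescribed amount. At such steps one inequality, \eqref{key} below, shows that the iterates are bounded, that the residuals tend to zero, and that there are only finitely many such steps. Convergence follows at once. Beyond elementary Hilbert space theory we use only Banach's contraction principle.

Several ingredients are known. Lemmas \ref{lem31} and \ref{lem32} treat an extragradient step as an inexact proximal step, an idea of Solodov and Svaiter \cite{SS}; see \cite{BC} for an inertial version. Attention to the steps at which the error fails to decrease goes back at least to \cite{M2}. Showing that the iterates enter a small ball and stay there is a classical device for methods with diminishing steps; see, e.g., \cite{Fuk}. Our contribution is inequality \eqref{key} and its use in place of the machinery described above.

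The statement in \cite{TLQ} needs one correction. It allows arbitrary relaxation parameters $\varphi_k\in(a,1-\vartheta)$, where $\vartheta$ is the demicontractivity constant of $T$. However, Claim 4 of its proof cancels the factor $1-\vartheta-\varphi_k$ in a limit, which presupposes that $\sup_k\varphi_k<1-\vartheta$. \emph{Read literally, the theorem is false}, even for $H=\mathbb R$ (Example \ref{ex1}). We prove it under Condition (C6) below, which is weaker than this tacit assumption, and we keep all other hypotheses unchanged. We also characterize convergence when (C6) is omitted.

Section \ref{sec2} recalls the definitions and constructs the limit point. Section \ref{sec3} contains the algorithms and the proof. Section \ref{sec4} gives the counterexamples, and Section \ref{sec5} concludes.

\section{Preliminaries}\label{sec2}

Weak convergence is denoted by $\rightharpoonup$. The metric projection $P_D$ onto a nonempty closed convex set $D$ is nonexpansive, and for $y\in D$,
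\begin{equation}\label{proj}
y=P_Dx\iff\langle x-y,v-y\rangle\le0,\quad\forall v\in D.
\end{equation}

\begin{definition}
A mapping $M:H\to H$ is \emph{$\eta$-strongly monotone} if $\langle Mx-My,x-y\rangle\ge\eta\|x-y\|^2$ for all $x,y$, and \emph{monotone} if this holds with $\eta=0$.
\end{definition}

\begin{definition}
The mapping $I-T$ is \emph{demiclosed at zero} if $z^k\rightharpoonup w$ and $z^k-Tz^k\to0$ imply $w\in\Gamma$. For $\vartheta\in[0,1)$, the mapping $T$ is \emph{$\vartheta$-demicontractive} if $\|Tz-w\|^2\le\|z-w\|^2+\vartheta\|z-Tz\|^2$ for all $z\in H$ and $w\in\Gamma$. Equivalently, every $w\in\Gamma$ satisfies
\begin{equation}\label{demi}
2\langle z-Tz,z-w\rangle\ge(1-\vartheta)\|z-Tz\|^2,\quad\forall z\in H.
\end{equation}
\end{definition}

The next lemma is standard. Formula \eqref{minty} is Minty's lemma \cite{Minty}.

\begin{lemma}\label{lem21}
Let $A$ be monotone and continuous, let $T$ be demicontractive, and let $\Omega\cap\Gamma\ne\emptyset$. Then
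\begin{equation}\label{minty}
\Omega=\{w\in C:\langle Av,w-v\rangle\le0,\ \forall v\in C\}.
\end{equation}
Moreover, $\Omega\cap\Gamma$ is closed and convex, and for every contraction $f:H\to H$ there is a unique point $p$ with $p=P_{\Omega\cap\Gamma}f(p)$.
\end{lemma}

\begin{proof}
Monotonicity gives the inclusion $\subset$ in \eqref{minty}. For the converse, replace $v$ by $w+t(v-w)$, divide by $t$ and let $t\downarrow0$. Any $w$ satisfying \eqref{demi} lies in $\Gamma$, as the choice $z=w$ shows. So \eqref{demi} and \eqref{minty} describe $\Omega\cap\Gamma$ as an intersection of closed convex sets. Banach's principle applies to $P_{\Omega\cap\Gamma}\circ f$.
\end{proof}

\section{Strong convergence of the two inertial algorithms}\label{sec3}

The hypotheses of \cite{TLQ} are as follows.
\begin{enumerate}[label=(C\arabic*)]
\item $A$ is monotone and $L$-Lipschitz continuous.
\item $T$ is $\vartheta$-demicontractive, and $I-T$ is demiclosed at zero.
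\item $\Omega\cap\Gamma\ne\emptyset$.
\item $S:H\to H$ is $\eta$-strongly monotone and $\kappa$-Lipschitz continuous, with $\eta,\kappa>0$.
\item $\theta_k\in(0,1)$, $\theta_k\to0$ and $\sum_k\theta_k=\infty$; $\zeta_k>0$ and $\zeta_k/\theta_k\to0$; and $\varphi_k\in(a,1-\vartheta)$ for some $a>0$.
\end{enumerate}
Put $\delta_k=1-\vartheta-\varphi_k>0$. The condition announced in the introduction is
\begin{enumerate}[label=(C\arabic*),start=6]
\item $\theta_k/\delta_k\to0$.
\end{enumerate}
It follows from (C5) whenever $\sup_k\varphi_k<1-\vartheta$.

\subsection{The inertial subgradient extragradient algorithm}

\begin{algo}[\cite{TLQ}]\label{alg1}
Choose $\xi,\psi_1>0$, $\phi\in(0,1)$, $\sigma\in(0,2\eta/\kappa^2)$ and $x^0,x^1\in H$. For $k\ge1$ perform the following steps, reading a quotient with zero denominator as $+\infty$.
\begin{description}
\item[Step 1.] $u^k=x^k+\xi_k(x^k-x^{k-1})$, where $\xi_k=\min\{\xi,\ \zeta_k/\|x^k-x^{k-1}\|\}$.
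\item[Step 2.] $y^k=P_C(u^k-\psi_kAu^k)$.
\item[Step 3.] $z^k=P_{H_k}(u^k-\psi_kAy^k)$, where $H_k=\{x:\langle u^k-\psi_kAu^k-y^k,x-y^k\rangle\le0\}$.
\item[Step 4.] $q^k=(1-\varphi_k)z^k+\varphi_kTz^k$, $\ x^{k+1}=q^k-\sigma\theta_kSq^k$, and
\[
\psi_{k+1}=\min\{\psi_k,\ \phi\|u^k-y^k\|/\|Au^k-Ay^k\|\}.
\]
\end{description}
\end{algo}

\begin{remark}\label{rem31}
Three facts can be read off from the algorithm.
\begin{enumerate}[label=(\roman*)]
\item $\|u^k-x^k\|\le\zeta_k$.
\item The sequence $\{\psi_k\}$ is nonincreasing and bounded below by $\min\{\psi_1,\phi/L\}>0$. Hence $\psi_k/\psi_{k+1}\to1$.
\item With $f=I-\sigma S$ we have $x^{k+1}=(1-\theta_k)q^k+\theta_kf(q^k)$. Expanding the square and using (C4) gives $\|f(x)-f(y)\|^2\le(1-2\sigma\eta+\sigma^2\kappa^2)\|x-y\|^2$. So $f$ is $(1-\gamma)$-Lipschitz continuous for some $\gamma\in(0,1)$.
\end{enumerate}
\end{remark}

Step 3 enters the proof only through the following lemma.

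\begin{lemma}\label{lem31}
For all $k$ and all $v\in C$,
\begin{equation}\label{step}
\|z^k-y^k\|\le\psi_k\|Au^k-Ay^k\|\quad\text{and}\quad\langle u^k-\psi_kAy^k-z^k,v-y^k\rangle\le0.
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{proj}, $C\subset H_k$ and $y^k=P_{H_k}(u^k-\psi_kAu^k)$. The first inequality follows because $P_{H_k}$ is nonexpansive. Adding the inequalities that express $z^k\in H_k$ and $v\in H_k$ shows that $z^k+v-y^k\in H_k$. The second inequality is \eqref{proj} for the projection $z^k$, tested at this point.
\end{proof}

\begin{lemma}\label{lem32}
Assume (C1)--(C5). Let $p\in\Omega\cap\Gamma$ and $\mu\in(\phi,1)$. For all large $k$ we have $\|z^k-y^k\|\le\mu\|u^k-y^k\|$ and
\begin{gather}
\psi_k\langle Av,y^k-v\rangle\le\langle u^k-z^k,y^k-v\rangle,\quad\forall v\in C,\label{gap}\\
\|q^k-p\|^2+a\delta_k\|z^k-Tz^k\|^2\le\|z^k-p\|^2\le\|u^k-p\|^2-(1-\mu^2)\|u^k-y^k\|^2.\label{fejer}
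\end{gather}
\end{lemma}

\begin{proof}
By \eqref{step} and Step 4, $\|z^k-y^k\|\le\phi(\psi_k/\psi_{k+1})\|u^k-y^k\|$, so the first assertion follows from Remark \ref{rem31}(ii). Inequality \eqref{gap} follows from \eqref{step} and $\langle Av,y^k-v\rangle\le\langle Ay^k,y^k-v\rangle$. Its left side is nonnegative for $v=p$, so
\[
0\le2\langle u^k-z^k,y^k-p\rangle=\|u^k-p\|^2-\|z^k-p\|^2-\|u^k-y^k\|^2+\|z^k-y^k\|^2.
\]
This gives the right half of \eqref{fejer}. For the left half, expand the square and use \eqref{demi}:
\[
\|q^k-p\|^2=\|z^k-p-\varphi_k(z^k-Tz^k)\|^2\le\|z^k-p\|^2-\varphi_k\delta_k\|z^k-Tz^k\|^2.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm31}
Assume (C1)--(C5). Let $\{x^k\}$ be generated by Algorithm \ref{alg1}, and let $p$ be the unique point with $p=P_{\Omega\cap\Gamma}(I-\sigma S)p$.
\begin{enumerate}[label=(\alph*)]
\item If (C6) holds, in particular if $\sup_k\varphi_k<1-\vartheta$, then $x^k\to p$ in norm.
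\item With or without (C6), $x^k\to p$ in norm if and only if $\|z^k-Tz^k\|\to0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $f$ and $\gamma$ from Remark \ref{rem31}(iii). The point $p$ exists and is unique by Lemma \ref{lem21}. To prove (a), put $d_k=\|x^k-p\|$ and fix $\varepsilon>0$.

\medskip
\noindent\textbf{Claim 1.} For all large $k$,
\begin{equation}\label{drop}
d_{k+1}\le\max\{2\varepsilon,\ d_k-\gamma\varepsilon\theta_k\}.
\end{equation}

Suppose that \eqref{drop} fails on an infinite set $K$. In the proof of this claim, $k$ is large and runs through $K$. We have
\[
x^{k+1}-p=\big[(1-\theta_k)(q^k-p)+\theta_k(f(q^k)-f(p))\big]+\theta_k(f(p)-p),
\]
and the bracket has norm at most $(1-\gamma\theta_k)\|q^k-p\|$. Taking the inner product with the unit vector $e^k=(x^{k+1}-p)/d_{k+1}$ gives
\[
d_{k+1}\le(1-\gamma\theta_k)\|q^k-p\|+\theta_k\langle f(p)-p,e^k\rangle.
\]
Since $k\in K$, we also have $\|u^k-p\|\le d_k+\zeta_k\le d_{k+1}+\gamma\varepsilon\theta_k+\zeta_k$. Add these two inequalities and divide by $\theta_k$:
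\begin{equation}\label{key}
\frac{\|u^k-p\|-\|q^k-p\|}{\theta_k}+\gamma\|q^k-p\|\le\gamma\varepsilon+\frac{\zeta_k}{\theta_k}+\langle f(p)-p,e^k\rangle.
\end{equation}

The right side is bounded, and both terms on the left are nonnegative by \eqref{fejer}. So both terms are bounded. Hence $\{q^k\}_{k\in K}$ is bounded and $\|u^k-p\|^2-\|q^k-p\|^2=O(\theta_k)$. Now \eqref{fejer} and (C6) yield
\begin{equation}\label{res}
\|u^k-y^k\|^2=O(\theta_k)\to0,\qquad\|z^k-Tz^k\|^2=O(\theta_k/\delta_k)\to0.
\end{equation}
The differences $z^k-y^k$, $q^k-z^k$ and $x^{k+1}-q^k$ then tend to zero as well, by Lemma \ref{lem32} and Step 4. After passing to an infinite subset of $K$, the points $y^k$, $z^k$ and $x^{k+1}$ therefore have a common weak limit $w$, which lies in $C$. Demiclosedness gives $w\in\Gamma$. Since $u^k-z^k\to0$ and $\inf_k\psi_k>0$, inequality \eqref{gap} gives $\langle Av,w-v\rangle\le0$ for all $v\in C$. Thus $w\in\Omega$ by \eqref{minty}, and \eqref{proj} shows that
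\[
\langle f(p)-p,x^{k+1}-p\rangle\to\langle f(p)-p,w-p\rangle\le0.
\]
As $d_{k+1}>2\varepsilon$, we obtain $\limsup\langle f(p)-p,e^k\rangle\le0$ and $\liminf\|q^k-p\|\ge2\varepsilon$. So \eqref{key} gives $2\gamma\varepsilon\le\gamma\varepsilon$, a contradiction.

\medskip
\noindent\textbf{Claim 2.} For all large $k$, $d_k\le2\varepsilon$.

Let \eqref{drop} hold for $k\ge N$. Since $\sum_k\theta_k=\infty$, we cannot have $d_{k+1}\le d_k-\gamma\varepsilon\theta_k$ for all $k\ge N$. So $d_m\le2\varepsilon$ for some $m>N$, and \eqref{drop} preserves this bound from then on. This proves (a).

\medskip
Condition (C6) was used only for the second limit in \eqref{res}, so the same proof gives the ``if'' part of (b). Conversely, if $x^k\to p$, then \eqref{demi} and \eqref{fejer} give $(1-\vartheta)\|z^k-Tz^k\|\le2\|z^k-p\|\le2(d_k+\zeta_k)\to0$.
\end{proof}

\subsection{The inertial Tseng extragradient algorithm}

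\begin{algo}[\cite{TLQ}]\label{alg2}
Proceed as in Algorithm \ref{alg1}, with Step 3 replaced by
\[
z^k=y^k-\psi_k(Ay^k-Au^k).
\]
\end{algo}

\begin{theorem}\label{thm32}
Theorem \ref{thm31} also holds for Algorithm \ref{alg2}.
\end{theorem}

\begin{proof}
Only \eqref{step} has to be checked. Its first inequality is now an equality. Its second is \eqref{proj} for the projection $y^k$, because $u^k-\psi_kAy^k-z^k=u^k-\psi_kAu^k-y^k$.
\end{proof}

The proofs use $S$ only through the fact that $f$ is a contraction. They therefore give the following result.

\begin{corollary}\label{cor31}
Assume (C1)--(C3), (C5) and (C6), and let $f:H\to H$ be a contraction with constant $\rho\in[0,1)$. In either algorithm, take $x^{k+1}=(1-\theta_k)q^k+\theta_kf(q^k)$ in Step 4. Then $\{x^k\}$ converges in norm to the unique point $p$ with $p=P_{\Omega\cap\Gamma}f(p)$.
\end{corollary}

\begin{remark}
The choice $f\equiv x^0$ gives the Halpern scheme in the first corollary of \cite{TLQ}. A general $f$ gives the viscosity scheme in its second corollary, without the restriction $\rho<\sqrt5-2$ imposed there.
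\end{remark}

\section{Counterexamples}\label{sec4}

This section shows that Condition (C6) cannot be omitted; it is not needed for the proofs above. In both examples $C=H$, $A=0$, $Sx=x-b$ for some $b\in H$, and $\eta=\kappa=\sigma=1$. The starting points and the constants $\xi,\psi_1,\phi$ are arbitrary. Then $z^k=y^k=u^k$, and both algorithms reduce to
\[
x^{k+1}=\theta_kb+(1-\theta_k)\big[(1-\varphi_k)u^k+\varphi_kTu^k\big],\qquad u^k=x^k+o(\theta_k).
\]

The first example adapts a known phenomenon: the conditions $\theta_k\to0$ and $\sum_k\theta_k=\infty$ do not ensure convergence of Halpern's iteration for a nonexpansive mapping (see Suzuki \cite{Suz}).

\begin{example}\label{ex1}
Let $H=\mathbb R$, $b=1$, $Tx=-x$ and $\vartheta=0$, and take
\[
\theta_k=\frac{2-(-1)^k}{k+6},\qquad\varphi_k=1-\theta_k,\qquad\zeta_k=\theta_k^2.
\]
Conditions (C1)--(C5) hold with $a=1/2$, and $\Omega\cap\Gamma=\{0\}$. The iteration reads $x^{k+1}=\theta_k-(1-\theta_k)(1-2\theta_k)u^k$. Suppose that $x^k\to0$. Then $x^{k+1}+x^k=\theta_k+o(\theta_k)$, and so
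\[
x^{2j+2}-x^{2j}=\theta_{2j+1}-\theta_{2j}+o(1/j)=1/j+o(1/j).
\]
Summing gives $x^{2j}\to\infty$, a contradiction. Hence (C1)--(C5) alone do not imply convergence to a point of $\Omega\cap\Gamma$.
\end{example}

\begin{example}\label{ex2}
Take any $\vartheta\in[0,1)$ and any sequences that satisfy (C5) and $\delta_k=O(\theta_k)$. Let $H=\mathbb R^2$ and $b=(1,0)$. For $x=(x_1,x_2)$ put
\[
n(x)=\begin{cases}(1,-1)/\sqrt2,&x_2\ge0,\\(1,1)/\sqrt2,&x_2<0,\end{cases}
\qquad Rx=\|x\|\,n(x),\qquad Tx=x-\frac{x-Rx}{1-\vartheta}.
\]
Comparing second coordinates gives $\|x-Rx\|\ge\|x\|/\sqrt2$. So $\Gamma=\{0\}$, and $I-T$ is demiclosed at zero. Since $\|Rx\|=\|x\|$, we have $2\langle x-Rx,x\rangle=\|x-Rx\|^2$, which is \eqref{demi} with equality. Thus (C1)--(C5) hold.

Here $q^k=Ru^k+\delta_k(u^k-Ru^k)/(1-\vartheta)$. Suppose that $x^k\to0$. Then $x^{k+1}=Ru^k+\theta_kb+o(\theta_k)$, and for all large $k$,
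\[
\|x^{k+1}\|\ge\langle x^{k+1},n(u^k)\rangle=\|u^k\|+\theta_k/\sqrt2+o(\theta_k)\ge\|x^k\|+\theta_k/2.
\]
This contradicts $x^k\to0$.
\end{example}

\begin{remark}
By Example \ref{ex2}, Condition (C6) cannot be relaxed to $\limsup_k\theta_k/\delta_k\le c$ for any $c>0$. If $\theta_k/\delta_k$ has a limit in $[0,\infty]$, then (C6) is necessary and sufficient for $x^k\to p$ to hold on every problem satisfying (C1)--(C4).
\end{remark}

\section{Conclusions}\label{sec5}

The strong convergence of both algorithms of Tan, Liu and Qin follows from their common property \eqref{step} and the single inequality \eqref{key}. Because \eqref{key} involves distances rather than their squares, its right side is bounded from the outset, and inertia contributes only the term $\zeta_k/\theta_k$. The argument also isolates the condition on the relaxation parameters that the original statement lacks, and the examples show that its order cannot be improved.

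\end{document}
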